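# Inexact Model and Inexact Solver: The Two Errors Multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order method in the inexact model framework is subject to two errors: the error $\delta$ of the model and the error $\tilde\delta$ of the auxiliary problems. We determine the oracle complexity of Euclidean convex minimization when both are fixed. Up to absolute constants it equals
$$\sqrt{\frac{LR^2}{\varepsilon}}+\frac{LR^2\delta}{\varepsilon^2}+\frac{\tilde\delta}{\varepsilon}+\frac{LR^2\delta^2\tilde\delta}{\varepsilon^4},$$
and the lower bound covers randomized methods. The mixed term arises because the model is available only at feasible points. It disappears for linear models available everywhere. The same construction gives the complexity of projection-free methods that query the objective only at feasible points. With a $\nu$-Hölder gradient they need $\Theta(\varepsilon^{-4/(1+3\nu)})$ linear minimizations. For non-smooth problems this is $\varepsilon^{-4}$, against $\varepsilon^{-2}$ when infeasible queries are allowed.

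## 1. Introduction

Let $f$ be convex on a closed convex set $Q\subset\mathbb R^d$. We study the problem
$$f(x)\to\min_{x\in Q}.\tag{1}$$
Stonyakin et al. (2019) solve it using a $(\delta,L)$-model of $f$, with auxiliary problems solved to precision $\tilde\delta$. Their gradient method ($p=1$) and fast gradient method ($p=2$) satisfy
$$f(x_N)-f(x_*)=O\left(\frac{LR^2}{N^p}+N^{1-p}\tilde\delta+N^{p-1}\delta\right).\tag{2}$$
Acceleration damps one error and amplifies the other, so this bound never falls below $\sqrt{\delta\tilde\delta}$. We ask whether that level can be passed without improving either oracle, and at what cost.

With exact auxiliary problems, the complexity of reaching accuracy $\varepsilon$ is of order
$$K=\sqrt{\frac{LR^2}{\varepsilon}}+\frac{LR^2\delta}{\varepsilon^2}\tag{3}$$
(Devolder et al., 2013, 2014). We prove that with precision $\tilde\delta$ it is
$$\Theta\left(K+K^2\,\frac{\tilde\delta}{LR^2}\right).\tag{4}$$
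Expanding $K^2$ gives the four terms in the abstract.

Our **first goal** is a method that attains (4) for every convex model and every $\varepsilon\ge3\delta$. It combines the intermediate method of Devolder et al. (2013) with an inner loop in the spirit of conditional gradient sliding (Lan and Zhou, 2016). The inner loop reduces the solver's error on any set, bounded or not.

The **second goal**, and the main one, is the matching lower bound. We use the shifted maximum of Nemirovski and Yudin (1983), smoothing as in Guzmán and Nemirovski (2015), and random rotations as in Woodworth and Srebro (2016). The new ingredient couples the objective to the feasible set. Each piece of the maximum stays invisible from $Q$ until the solver has produced a fresh simplex, one vertex per call.

The **third goal** concerns conditional gradient methods, which Stonyakin et al. (2019) treat as the case of a very coarse solver. For a $\nu$-Hölder gradient their method takes $O(\varepsilon^{-1/\nu})$ linear minimizations. Ouyang and Squires (2023) reduced this to $O(\varepsilon^{-4/(1+3\nu)})$. The lower bounds known to us come from a single simplex, and give $\varepsilon^{-1}$ for $\nu=1$ and $\varepsilon^{-2}$ for $\nu=0$ (Jaggi, 2013; Lan, 2013). We show that the exponent $4/(1+3\nu)$ is optimal for all $\nu$ when queries are feasible. In particular, the infeasible queries in the $O(\varepsilon^{-2})$ non-smooth method of Thekumparampil et al. (2020) cannot be avoided.

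The **fourth goal** is to locate the cause of the mixed term. For a linear model available on the whole space we obtain the additive bound $O(K+\tilde\delta/\varepsilon)$. For non-smooth projection-free problems we find the whole transition from $\varepsilon^{-4}$ to $\varepsilon^{-2}$ as the permitted distance from $Q$ grows.

Classical analyses of inexact proximal steps obtain convergence by sending the errors to zero (Schmidt et al., 2011). Closer to our setting, Hu (2026) derives approximate linear minimization from coarse projection, and Garber (2026) proves lower bounds for a different, weak proximal oracle. Aggarwal (2026) gives sharp oracle–regret trade-offs for online projection-free problems, where the loss changes between rounds. Our bounds concern one fixed function.

## 2. Inexact Model with a Solver of Fixed Precision

### 2.1. Definitions and Examples

All norms are Euclidean. A point $x_0\in Q$ is given, and some solution of (1) satisfies $\|x_0-x_*\|\le R$. We write $\Delta(x)=f(x)-f(x_*)$.

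**Definition 1** (Stonyakin et al., 2019). A *$(\delta,L)$-model* of $f$ at $y\in Q$ consists of a number $f_\delta(y)$ and a convex function $\psi(\cdot,y)$ with $\psi(y,y)=0$ such that
$$0\le f(x)-f_\delta(y)-\psi(x,y)\le\frac L2\|x-y\|^2+\delta\qquad\forall x\in Q.\tag{5}$$
It is *linear* if $\psi(x,y)=\langle g(y),x-y\rangle$.

**Definition 2.** A *solver of precision $\eta>0$* receives a point $y$ at which the model has been requested, a weight $\alpha\ge0$ and a centre $z\in\mathbb R^d$. It returns some point $x=\mathcal S(y,\alpha,z)\in Q$ with
$$\alpha\big(\psi(x,y)-\psi(v,y)\big)+\langle x-z,x-v\rangle\le\eta\qquad\forall v\in Q.\tag{6}$$
We put $\tilde\delta=L\eta$.

**Remark 1.** Stonyakin et al. call $x$ a $\tilde\delta$-solution of the problem $L(\frac12\|\cdot-z\|^2+\alpha\psi(\cdot,y))\to\min_Q$ if some subgradient $h$ at $x$ satisfies $\langle h,v-x\rangle\ge-\tilde\delta$ on $Q$. This implies (6), and is equivalent to it for linear models. We allow centres outside $Q$, which amounts to adding a linear term.

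A *method* is any randomized procedure that learns about $f$ and $Q$ only through model calls and solver calls. The solver may return any point satisfying (6). A model call outside $Q$ may return anything. The method *reaches accuracy $\varepsilon$* on a class if, for every instance and all admissible answers, its output lies in $Q$ and has $\Delta\le\varepsilon$ with probability at least $1/2$. Its budgets of calls must not depend on the dimension $d$.

**Example 1. Linear minimization.** Suppose that $Q$ has diameter at most $D$ and the model is linear. A minimizer $x$ of $\langle\alpha g(y)+x_0-z,\cdot\rangle$ over $Q$ satisfies (6) with $\eta=D^2$, since $\langle x-x_0,x-v\rangle\le D^2$. So a linear minimization oracle (LMO) provides a solver of precision $D^2$.

**Example 2. Hölder gradient.** Let $\|\nabla f(x)-\nabla f(y)\|\le L_\nu\|x-y\|^\nu$ with $\nu\in[0,1]$, and put
$$K_\nu=\big(L_\nu R^{1+\nu}/\varepsilon\big)^{2/(1+3\nu)}.$$
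Young's inequality gives $\frac{t^{1+\nu}}{1+\nu}\le\frac12t_0^{\nu-1}t^2+\frac12t_0^{1+\nu}$. Take $t_0=RK_\nu^{-3/2}$. Then the linearization of $f$ is a $(\delta,L)$-model with $L=\varepsilon K_\nu^2/R^2$ and $\delta=\varepsilon/(2K_\nu)$. For these values $K=\frac32K_\nu$.

### 2.2. Fast Gradient Method with Refinement

The first procedure uses $n$ solver calls with one model to make a step of precision $2\eta/n$.

**Algorithm 1: Refine$(y,\alpha,z,n)$**, where $z\in Q$.

1. Set $a_0=b_0=z$.
2. For $j=1,\dots,n$, with $\theta_j=(2j-1)/j^2$, compute
$$\xi_j=\mathcal S\big(y,\ j\alpha,\ a_{j-1}+j(z-a_{j-1})\big),\qquad p_j=a_{j-1}+\tfrac1j(\xi_j-a_{j-1}),$$
$$a_j=(1-\theta_j)a_{j-1}+\theta_j\xi_j,\qquad b_j=(1-\theta_j)b_{j-1}+\theta_jp_j.$$
3. Return $(a_n,b_n)$.

**Algorithm 2: Fast gradient method with refinement.**

1. Input: integers $m,n\ge1$ and $s\in[1,(m+1)/2]$. Set $z_0=x_0$ and $s_k=\min\{(k+1)/2,s\}$.
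2. For $k=1,\dots,m$, request the model at $y_k=(1-1/s_k)x_{k-1}+z_{k-1}/s_k$ and compute
$$(u_k,z_k)=\mathrm{Refine}(y_k,s_k/L,z_{k-1},n),\qquad x_k=(1-1/s_k)x_{k-1}+u_k/s_k.$$
3. Return $\hat x=\sum_k\omega_kx_k/\sum_k\omega_k$, where $\omega_k=s_k^2-s_{k+1}^2+s_{k+1}$ for $k<m$ and $\omega_m=s_m^2$.

**Theorem 1.** *Algorithm 2 makes $m$ model calls, all in $Q$, and $mn$ solver calls. Its output lies in $Q$ and satisfies*
$$\Delta(\hat x)\le\frac{LR^2}{sm}+s\delta+\frac{4\tilde\delta}{sn}.\tag{7}$$
*If $3\delta\le\varepsilon\le LR^2$, accuracy $\varepsilon$ is reached with $m\le10K$ and $n\le1+36K\eta/R^2$.*

For $n=1$ and $s\asymp m^{p-1}$, estimate (7) reduces to (2).

### 2.3. Lower Bound

Refining every step separately may look wasteful. The next theorem shows that the work cannot be shared between steps.

**Theorem 2.** *Let $K\ge162$. Every method that reaches accuracy $\varepsilon$ on problems with a linear $(\delta,L)$-model and a solver of precision $\eta$ needs*
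$$\Omega\big(K+K^2\eta/R^2\big)$$
*calls. If $\eta\ge162R^2/K$, it needs that many solver calls, whatever its budget of model calls.*

Theorems 1 and 2 prove (4) whenever $\varepsilon\ge3\delta$ and $K\ge162$. Here and below, all hidden constants are absolute. The hard instances use exact values and gradients, so they also apply to the classical smoothness classes.

**Corollary 1.** *Let $\nu\in[0,1]$ and consider convex functions with a $\nu$-Hölder gradient and an exact first-order oracle on $Q$.*

*(i) If $K_\nu\ge162$, the complexity with a solver of precision $\eta$ is $\Theta(K_\nu+K_\nu^2\eta/R^2)$.*

*(ii) Let $Q$ have diameter at most $D$ and be given by an exact LMO. If $L_\nu D^{1+\nu}/\varepsilon$ exceeds an absolute constant, the optimal number of LMO calls is*
$$\Theta\Big(\big(L_\nu D^{1+\nu}/\varepsilon\big)^{4/(1+3\nu)}\Big).$$
*This lower bound holds for every budget of gradient calls.*

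**Remark 2.** The average of an online learner's plays is a feasible point. Hence (ii) with $\nu=0$ shows that a learner with $O(T)$ LMO calls and feasible gradient queries has worst-case regret $\Omega(T^{3/4})$ in $T$ rounds. So the dimension-free rate of Hazan and Kale (2012) is optimal even for randomized learners facing the same loss in every round.

## 3. Inexact Model outside the Feasible Set

Suppose now that $f$ is convex on $\mathbb R^d$, and that a linear model satisfying (5) for all $x\in\mathbb R^d$ can be requested at every $y\in\mathbb R^d$. The gradient steps may then leave $Q$, with a multiplier tying them to the solver's answers. The multiplier update follows the predictor–corrector scheme of Chen and Teboulle (1994).

**Algorithm 3: One stage with infeasible queries.**

1. Input: $a\in Q$, an integer $N$ and $s\in[1,N/16]$. Set $\gamma=16L/N$, $\alpha=(\gamma+L/s)^{-1}$, $\bar x_0=a$, $u_0=x_0$, $\lambda_0=-g(a)$.
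2. For $k=1,\dots,N$, request the model at $y_k=(1-1/s)\bar x_{k-1}+u_{k-1}/s$ and compute
$$\xi_k=\mathcal S(y_k,0,u_{k-1}+\lambda_{k-1}/\gamma),\qquad p_k=\lambda_{k-1}+\gamma(u_{k-1}-\xi_k),$$
$$u_k=u_{k-1}-\alpha(g(y_k)+p_k),\qquad\lambda_k=\lambda_{k-1}+\gamma(u_k-\xi_k),$$
$$\bar x_k=(1-1/s)\bar x_{k-1}+u_k/s.$$
3. Return $b=\big((s-1)a+\sum_k\xi_k\big)/(N+s-1)\in Q$.

**Theorem 3.** *In this setting, if $18\delta\le\varepsilon\le LR^2$, repeated stages of Algorithm 3 reach accuracy $\varepsilon$ with $O(K+\tilde\delta/\varepsilon)$ calls in total.*

For non-smooth problems we can say how far from $Q$ the queries have to go.

**Theorem 4.** *Let $f$ be convex and $M$-Lipschitz on $\mathbb R^d$, with values and subgradients available within distance $\varrho$ of $Q$. Let $Q$ have diameter at most $D$ and be given by an exact LMO. If $\kappa=MD/\varepsilon\ge13$ and $0<\varrho\le\varepsilon/(15M)$, the optimal number of LMO calls is*
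$$\Theta\left(\kappa^2\min\left\{\kappa^2,\frac{\varepsilon}{M\varrho}\right\}\right).$$

For $M=D=1$, a margin of width $\varepsilon^3$ gives no gain, while a margin of order $\varepsilon$ already gives $\varepsilon^{-2}$.

## 4. Concluding remarks

First, the results extend to $\mu$-strongly convex $f$ with $\mu\le L/2$. To pass from gap $2e$ to gap $e$, apply Theorem 1 with $R^2=4e/\mu$. For $\Delta(x_0)\ge2\varepsilon$, summing over these restarts gives
$$O\left(\sqrt{\frac L\mu}\,\log\frac{\Delta(x_0)}{\varepsilon}+\frac{L\delta}{\mu\varepsilon}+\frac{\tilde\delta}{\varepsilon}+\frac{L\delta^2\tilde\delta}{\mu\varepsilon^3}\right)$$
calls. Conversely, take the instance of Theorem 2 for smoothness $L/2$, accuracy $2\varepsilon$ and $R^2=\varepsilon/\mu$, and add $\frac\mu2\|x-x_0\|^2$. The optimal value rises by at most $\varepsilon/2$. So for large $L/\mu$ the same expression, without the logarithm, is a lower bound.

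Second, the lower bounds are high-dimensional and assume that $Q$ is accessed only through the solver. They do not exclude faster methods in fixed dimension or on explicitly described sets. We also leave open whether Theorem 3 extends to nonlinear models.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $\Phi(v)=\alpha\psi(v,y)+\frac12\|v-z\|^2$. Algorithm 1 returns $a_n,b_n\in Q$ with*
$$\Phi(a_n)+\tfrac12\|v-b_n\|^2\le\Phi(v)+2\eta/n\qquad\forall v\in Q.$$

*Proof.* The points $p_j,a_j,b_j$ are convex combinations of points of $Q$. The difference between $\xi_j$ and the centre of the $j$-th call is $j(p_j-z)$. Dividing (6) by $j$ therefore gives
$$\alpha\psi(\xi_j,y)-\alpha\psi(v,y)+\langle p_j-z,\xi_j-v\rangle\le\eta/j,$$
which is the same as
$$\Phi(\xi_j)-\tfrac12\|\xi_j-p_j\|^2+\tfrac12\|v-p_j\|^2\le\Phi(v)+\eta/j.$$
Since $1-\theta_j=(1-1/j)^2$, we have $\|\xi_j-p_j\|^2=(1-\theta_j)\|\xi_j-a_{j-1}\|^2$. Strong convexity of $\Phi$ then yields
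$$\Phi(a_j)\le(1-\theta_j)\Phi(a_{j-1})+\theta_j\big(\Phi(\xi_j)-\tfrac12\|\xi_j-p_j\|^2\big).$$
Put $G_j=\Phi(a_j)+\frac12\|v-b_j\|^2-\Phi(v)$. The last two displays and convexity of $\|v-\cdot\|^2$ give $G_j\le(1-\theta_j)G_{j-1}+\theta_j\eta/j$. Thus $j^2G_j\le(j-1)^2G_{j-1}+2\eta$, and $G_n\le2\eta/n$. ∎

*Proof of Theorem 1.* All iterates lie in $Q$ by Lemma 1. The function $\ell_k=f_\delta(y_k)+\psi(\cdot,y_k)$ is a convex minorant of $f$, and $x_k-y_k=(u_k-z_{k-1})/s_k$. By (5),
$$s_k^2f(x_k)\le(s_k^2-s_k)f(x_{k-1})+s_k\ell_k(u_k)+\tfrac L2\|u_k-z_{k-1}\|^2+s_k^2\delta.$$
Lemma 1 with $v=x_*$ turns this into
$$s_k^2\Delta(x_k)\le(s_k^2-s_k)\Delta(x_{k-1})+\tfrac L2\big(\|x_*-z_{k-1}\|^2-\|x_*-z_k\|^2\big)+\frac{2\tilde\delta}n+s_k^2\delta.$$

We have $s_1=1$ and $s_k\ge s_{k+1}-\frac12$. Hence $\omega_k\ge0$ and $\sum_k\omega_k=\sum_ks_k=:S$. Summing over $k$ and using convexity,
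$$S\Delta(\hat x)\le LR^2/2+2m\tilde\delta/n+sS\delta.$$
Also $s_k\ge s(k+1)/(m+1)$, so $S\ge sm/2$. This proves (7).

Finally take
$$s=\min\left\{\sqrt{\frac{LR^2}\varepsilon},\frac\varepsilon{3\delta}\right\},\qquad m=\left\lceil\frac{3LR^2}{s\varepsilon}\right\rceil,\qquad n=\left\lceil\frac{12\tilde\delta}{s\varepsilon}\right\rceil.$$
Then $1\le s\le m/3$, and each term of (7) is at most $\varepsilon/3$. The bounds on $m$ and $n$ follow from $LR^2/(s\varepsilon)\le3K$ and $K\ge1$. ∎

## Appendix B. Proof of Theorem 2 and Corollary 1

For a linear model, a solver call is an approximate projection of the point $z-\alpha g(y)$, which the method knows. We may therefore assume $\alpha=0$ in every call. All our lower bounds follow from one statement.

**Proposition 1.** *Let $m\ge2$ and $n,T\ge1$ be integers, let $c>0$, and put $\rho=c/(22m)$. Consider a method that starts at $0$, makes at most $T$ calls, and satisfies one of the following conditions:*

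- *(a) $\eta>nc^2$, and it makes fewer than $(m-1)n$ solver calls;*
- *(b) it uses an exact LMO in place of the solver, fewer than $(m-1)n$ times;*
- *(c) $n=1$ and $T<m-1$.*

*For large $d$ there are a convex function $f$ on $\mathbb R^d$, a convex compact set $Q\ni0$ and admissible answers with these properties:*

1. *$\|\nabla f\|\le\sqrt2$, and $\nabla f$ is $(1/\rho)$-Lipschitz.*
2. *All points of $Q$ have norm at most $c\sqrt{m+n}+\rho$, and $Q$ contains a minimizer of $f$ of norm $c\sqrt m$.*
3. *Model calls within distance $\rho$ of $Q$ return $f$ and $\nabla f$ exactly.*
4. *With probability at least $3/4$, the output is outside $Q$ or has $\Delta\ge c/2$.*

**The construction.** Let $J=(m-1)n$ and $k(j)=\lceil j/n\rceil$. Put $r=c\sqrt n$ in cases (a) and (b), and $r=0$ in case (c). In case (b) fix any $\eta>r^2$, so that $r^2<\eta$ in all cases. Define
$$B=c\sqrt{m+n}+2\rho,\qquad\tau=\frac{\min\{\rho,(\eta-r^2)/(3B)\}}{J+1},\qquad\beta=\min\left\{\frac{\rho}{B\sqrt n},\frac{\tau}{cm+2r}\right\}.$$

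Let $e_1,\dots,e_m,w_1,\dots,w_J$ be a uniformly random orthonormal frame in $\mathbb R^d$. With the convention $w_0=w_{J+1}=0$, set
$$v_j=c\sum_{i\le k(j)}e_i+rw_j,\qquad\tau_j=(J+1-j)\tau\qquad(0\le j\le J+1).$$
Let $Q_t$ be the convex hull of the closed balls with centres $v_j$ and radii $\tau_j$, $j\le t$. Its support function is
$$h_t(q)=\max_{j\le t}\{\langle q,v_j\rangle+\tau_j\|q\|\}.$$
The feasible set is $Q=Q_{J+1}$. It lies within distance $\tau_0\le\rho$ of the polytope $P=\operatorname{conv}\{v_0,\dots,v_{J+1}\}$.

For $1\le k\le m$ let $I_k=\{1\le j\le J:k(j)=k\}$, so that $I_m$ is empty. Define
$$N_k(x)=\Big(\sum_{j\in I_k}\big(\langle w_j,x\rangle-\rho/\sqrt n\big)_+^2\Big)^{1/2},\qquad\phi_k(x)=N_k(x)-\langle e_k,x\rangle-10k\rho,$$
$$F=\max\{-c,\phi_1,\dots,\phi_m\},\qquad f(x)=\min_u\Big\{F(u)+\frac{\|u-x\|^2}{2\rho}\Big\}.$$
The function $F$ is convex and $\sqrt2$-Lipschitz. Its Moreau envelope $f$ therefore has property 1, and $F-\rho\le f\le F$. At $x_*=v_{J+1}=c(e_1+\dots+e_m)$ we have $F=-c=\min F$. So $x_*$ minimizes $f$, with $f(x_*)=-c$. This gives property 2.

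For $0\le t\le J$ let
$$U_t=\{w_1,\dots,w_t,\ e_1,\dots,e_{k(t+1)}\}.$$
Call a vector $x$ *$t$-blind* if $|\langle a,x\rangle|\le\beta\|x\|$ for every frame vector $a\notin U_t$. Obtain $F_t$ from $F$ by deleting the pieces $\phi_k$ with $k>k(t+1)$ and the summands with $j>t$. Let $f_t$ be its Moreau envelope with the same parameter $\rho$. Then $F_t\le F$, the function $f_t$ is determined by $U_t$, and the set $Q_{t+1}$ is determined by $U_{t+1}$.

The first lemma says that a solver call need reveal only one vertex.

**Lemma 2.** *Let $t<J$ and let $z$ be $t$-blind. Then $h_{J+1}(z)=h_{t+1}(z)$. Moreover, the projection $x$ of $z$ onto $Q_{t+1}$ satisfies $\langle x-z,x-v\rangle\le\eta$ for all $v\in Q$.*

*Proof.* Fix $j>t+1$ and put
$$\zeta=v_j-v_{t+1}=c\sum_{k(t+1)<i\le k(j)}e_i+rw_j-rw_{t+1}.$$
No vector of $U_t$ appears here, so $\langle z,\zeta\rangle\le(cm+2r)\beta\|z\|\le\tau\|z\|$. As $\tau_j\le\tau_{t+1}-\tau$, the first claim follows.

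For the second claim let $q=z-x$, so that $\langle q,x\rangle=h_{t+1}(q)$. The point $x$ is within $\tau_0$ of some $p\in\operatorname{conv}\{v_0,\dots,v_{t+1}\}$. We have $-\langle p,\zeta\rangle=r\langle p,w_{t+1}\rangle\le r^2$ and $\|\zeta\|\le2B$. Hence
$$\langle q,\zeta\rangle-\tau\|q\|\le\tau(\|z\|-\|q\|)+r^2+2B\tau_0\le r^2+3B\tau_0\le\eta.$$
So the $j$-th term of $h_{J+1}(q)$ exceeds the $(t+1)$-th by at most $\eta$. It follows that $h_{J+1}(q)\le\langle q,x\rangle+\eta$, which is the claim. ∎

The second lemma says that in cases (a) and (b), model calls near $Q$ reveal nothing new.

**Lemma 3.** *Let $t<J$, and let $x$ be $t$-blind and within distance $\rho$ of $Q$. Put $t'=t$ in cases (a) and (b), and $t'=t+1$ in case (c). Then $f(x)=f_{t'}(x)$ and $\nabla f(x)=\nabla f_{t'}(x)$.*

*Proof.* Let $x^+$ minimize $F_{t'}+\|\cdot-x\|^2/(2\rho)$. Then $x^+-x$ lies in the span of $U_{t'}$ and has norm at most $\sqrt2\rho$. Since $\|x\|\le B$, every frame vector $a\notin U_{t'}$ satisfies
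$$|\langle a,x^+\rangle|=|\langle a,x\rangle|\le\rho/\sqrt n.\tag{8}$$
So all deleted summands vanish at $x^+$. With $k=k(t'+1)$, each deleted piece satisfies
$$\phi_i(x^+)\le\rho-10i\rho\le-9\rho-10k\rho\qquad(i>k).$$
We claim that
$$\phi_k(x^+)\ge-8\rho-10k\rho.\tag{9}$$

In case (c) we have $e_k\notin U_t$. Thus $\langle e_k,x^+\rangle\le(1+\sqrt2)\rho$, and (9) follows.

In cases (a) and (b) we have $k\le m-1$. For $p=\sum_j\pi_jv_j\in P$, the Cauchy–Schwarz inequality and $r=c\sqrt n$ give
$$\langle e_k-e_{k+1},p\rangle=c\sum_{j\in I_k}\pi_j\le\Big(\sum_{j\in I_k}(r\pi_j)^2\Big)^{1/2}\le N_k(p)+\rho.$$
Thus $G=N_k-\langle e_k-e_{k+1},\cdot\rangle$ is at least $-\rho$ on $P$. This function is $\sqrt3$-Lipschitz, and $x^+$ is within $(2+\sqrt2)\rho$ of $P$. Hence $G(x^+)\ge-7\rho$. Applying (8) to $e_{k+1}$ gives (9).

Consequently $F(x^+)=F_{t'}(x^+)$. Since $F\ge F_{t'}$ everywhere, $x^+$ also minimizes $F+\|\cdot-x\|^2/(2\rho)$. The two envelopes therefore have the same value at $x$ and the same gradient $(x-x^+)/\rho$. ∎

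*Proof of Proposition 1.* Run the method within its budget against the following ideal answers, using a clock $t$ that starts at $0$.

- A solver or LMO call is answered exactly for the set $Q_{t+1}$, and the clock advances by one.
- In cases (a) and (b), a model call is answered from $f_t$, and the clock stays.
- In case (c), a model call is answered from $f_{t+1}$, and the clock advances by one.

The budget ensures $t<J$ throughout. Regard the output as a last query.

Fix the random seed of the method. The event that the $i$-th query is made at clock value $t$ is determined by $U_t$, and so is the query on that event. Given $U_t$, each remaining frame vector $a$ is uniform on the unit sphere of $U_t^\perp$. Hence $\mathbb E\langle a,x\rangle^2\le\|x\|^2/(d-J-m)$ for that query $x$. By Markov's inequality and a union bound, the probability that some query is not blind at its clock value is at most
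$$\frac{(T+1)(J+m)}{\beta^2(d-J-m)}.$$
This is at most $1/4$ for large $d$. Averaging over seeds, we can fix a frame for which all queries are blind with probability at least $3/4$.

Let the actual oracles give the ideal answers whenever these are admissible and consistent with property 3, and exact answers otherwise. By Lemmas 2 and 3, the actual and ideal runs coincide when all queries are blind. On that event, since $e_m\notin U_t$ for $t<J$, an output $\hat x\in Q$ satisfies
$$f(\hat x)\ge\phi_m(\hat x)-\rho\ge-(10m+2)\rho\ge-11m\rho=-c/2.$$
As $f(x_*)=-c$, property 4 follows. ∎

*Proof of Theorem 2.* Take $m=\lfloor K/81\rfloor\ge2$ and $c=R/\sqrt m$. Multiply the function of Proposition 1 by $3\varepsilon/c$. The gap becomes $3\varepsilon/2$, and the new function satisfies
$$\|\nabla f(x)-\nabla f(y)\|\le\min\left\{\frac{66\varepsilon m^2}{R^2}\|x-y\|,\ \Gamma\right\},\qquad\Gamma=\frac{9\varepsilon\sqrt m}{R}.\tag{10}$$
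If the first term of (3) is the larger, then $66\varepsilon m^2/R^2\le L$. Otherwise $\Gamma^2\le2L\delta$, so $\Gamma\|x-y\|\le\frac L2\|x-y\|^2+\delta$. In both cases the linearization is a $(\delta,L)$-model.

Case (c) shows that at least $m-1$ calls are needed. This proves the theorem when $\eta\le c^2$, since then $K\eta/R^2=O(1)$.

If $\eta>c^2$, let $n$ be the largest integer with $nc^2<\eta$. Then $n\ge\max\{1,m\eta/(2R^2)\}$. By case (a), at least $(m-1)n=\Omega(K+K^2\eta/R^2)$ solver calls are needed, for every $T$. The condition $\eta\ge162R^2/K$ implies $\eta>c^2$. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 1 and Examples 1 and 2.

For the lower bounds take $m=\lfloor K_\nu/81\rfloor$ in the preceding proof. Bounding the minimum in (10) by a weighted geometric mean shows that the Hölder constant is at most
$$66^\nu9^{1-\nu}\,\varepsilon\,m^{(1+3\nu)/2}R^{-1-\nu}\le L_\nu.$$
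This gives (i). For (ii), use case (b) with $R=D/3$ and $n=m$. The diameter of $Q$ is at most $2(c\sqrt{2m}+\rho)\le D$, and at least $m(m-1)$ LMO calls are needed. ∎

## Appendix C. Proof of Theorem 3

**Lemma 4.** *The output of Algorithm 3 satisfies*
$$\Delta(b)\le\frac14\Delta(a)+\frac{2LR^2}{sN}+\frac{19\tilde\delta}{N}+3s\delta.$$

*Proof.* Write $g_k=g(y_k)$ and $p=-g(b)$, and put
$$E_k=\frac{\|u_k-x_*\|^2}{2\alpha}+\frac{\|\lambda_k-p\|^2}{2\gamma}.$$
The update of $u_k$ gives
$$\langle g_k+p_k,u_k-x_*\rangle=\frac{\|u_{k-1}-x_*\|^2-\|u_k-x_*\|^2-\|u_k-u_{k-1}\|^2}{2\alpha}.$$
The update of $\lambda_k$ and the identity $\lambda_k-p_k=\gamma(u_k-u_{k-1})$ give
$$\langle p-p_k,u_k-\xi_k\rangle\le\frac{\|\lambda_{k-1}-p\|^2-\|\lambda_k-p\|^2}{2\gamma}+\frac\gamma2\|u_k-u_{k-1}\|^2.$$
Condition (6) gives $\langle p_k,x_*-\xi_k\rangle\le\gamma\eta$. Adding these three relations and using $1/\alpha-\gamma=L/s$,
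$$\langle g_k,u_k-x_*\rangle+\frac L{2s}\|u_k-u_{k-1}\|^2+\langle p,u_k-\xi_k\rangle\le E_{k-1}-E_k+\gamma\eta.$$
On the other hand, (5) yields
$$s\Delta(\bar x_k)\le(s-1)\Delta(\bar x_{k-1})+\langle g_k,u_k-x_*\rangle+\frac L{2s}\|u_k-u_{k-1}\|^2+s\delta.$$

Let $\Lambda(x)=\Delta(x)+\langle p,x\rangle$. Since $u_k=s\bar x_k-(s-1)\bar x_{k-1}$, we obtain
$$s\Lambda(\bar x_k)-(s-1)\Lambda(\bar x_{k-1})-\langle p,\xi_k\rangle\le E_{k-1}-E_k+\gamma\eta+s\delta.$$
The model at $b$ shows that $\Lambda\ge\Lambda(b)-\delta$ on $\mathbb R^d$. Summing over $k$ and using the definition of $b$,
$$(N+s-1)(\Delta(b)-\delta)\le(s-1)\Delta(a)+E_0+N(\gamma\eta+s\delta).$$
As $s\le N/16$ and $\gamma\le L/s$, this implies
$$\Delta(b)\le\frac{\Delta(a)}{16}+\frac{LR^2}{sN}+\frac{\|g(a)-g(b)\|^2}{32L}+\frac{16\tilde\delta}N+(s+1)\delta.\tag{11}$$

To bound the third term, let $h=(g(a)-g(b))/(2L)$. The midpoint of $a-h$ and $b+h$ lies in $Q$, so
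$$2f(x_*)\le f(a-h)+f(b+h)\le f(a)+f(b)-\frac{\|g(a)-g(b)\|^2}{4L}+2\delta.$$
The third term of (11) is therefore at most $(\Delta(a)+\Delta(b)+2\delta)/8$. Rearranging proves the lemma. ∎

*Proof of Theorem 3.* Algorithm 2 with $s=m=n=1$ gives a feasible point with gap at most $\Delta_0=2LR^2+4\tilde\delta$.

Suppose that $\Delta(a)\le2e$, where $\varepsilon\le e<\Delta_0$. Take
$$s=\min\left\{1+\sqrt{\frac{LR^2}e},\frac e{18\delta}\right\},\qquad N=\left\lceil16s+\frac{12LR^2}{se}+\frac{114\tilde\delta}e\right\rceil.$$
Lemma 4 gives $\Delta(b)\le e$. Since $e<\Delta_0$ implies $\sqrt{LR^2/e}+\tilde\delta/e\ge1/8$, we have
$$N=O\left(\sqrt{\frac{LR^2}e}+\frac{LR^2\delta}{e^2}+\frac{\tilde\delta}e\right).$$
Run such stages for the values $e=2^i\varepsilon<\Delta_0$, $i\ge0$, in decreasing order. The three terms form geometric series, with total $O(K+\tilde\delta/\varepsilon)$. ∎

## Appendix D. Proof of Theorem 4

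*Lower bound.* Apply case (b) of Proposition 1 with
$$c=\frac{3\varepsilon}M,\qquad n=\left\lfloor\frac{\kappa^2}{81}\right\rfloor,\qquad m=\min\left\{n,\left\lfloor\frac c{22\varrho}\right\rfloor\right\},$$
and multiply $f$ by $M/\sqrt2$. The assumptions give $m\ge2$ and $\rho\ge\varrho$. The diameter of $Q$ is at most $3c\sqrt n\le D$, and the gap is at least $3\varepsilon/(2\sqrt2)>\varepsilon$. So $(m-1)n$ LMO calls are needed, which is the stated order.

*Upper bound.* Corollary 1 with $\nu=0$ gives $O(\kappa^4)$.

For the other bound, let $f^\lambda$ be the Moreau envelope of $f$ with parameter $\lambda=\varrho/M$. Its gradient is $(1/\lambda)$-Lipschitz, and $0\le f-f^\lambda\le M\varrho/2\le\varepsilon/30$.

For $y\in Q$, the minimizer of $f+\|\cdot-y\|^2/(2\lambda)$ lies in the ball of radius $\varrho$ around $y$. For any $\chi>0$, the projected subgradient method on this ball finds a $\chi$-minimizer $p$. It uses a dimension-independent number of permitted queries and no LMO calls. This gives $f^\lambda(y)$ to within $\chi$. By strong convexity, $(y-p)/\lambda$ is within $\sqrt{2\chi/\lambda}$ of $\nabla f^\lambda(y)$.

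We thus have a linear $(\delta,1/\lambda)$-model of $f^\lambda$ on $Q$ with $\delta=\chi+2D\sqrt{2\chi/\lambda}$. Apply Theorem 1 with $R=D$, $\eta=D^2$ and accuracy $\varepsilon/2$, taking $\chi$ so small that $6\delta\le\varepsilon$ and the first term of (3) dominates. The number of LMO calls is
$$O\left(\frac{D^2}{\lambda\varepsilon}\right)=O\left(\kappa^2\frac{\varepsilon}{M\varrho}\right).\qquad∎$$
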